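# The Optimal Accuracy of Tree Models under Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well trees with a bounded number of branches can reproduce risk-averse Black–Scholes prices of European claims on $d$ assets. We nest divisible families of law invariant, coherent risk measures on the tree and express the high-frequency error as a shift of the risk level. The error is taken in the worst case over all families with a given exponent $1<p<\infty$ and a given divisibility constant. For fixed $d$ and $m\ge d+1$ branches per node, the smallest possible error has the exact order $m^{-1-1/d}$.

The lower bound covers arbitrary, path-dependent trees and needs only one family, the Wang transform. The order is attained by recombining trees whose branches rotate from period to period.

For trees with independent, identically distributed increments the exact order is $m^{-1/2-3/(2d)}$, which is worse as soon as $d\ge2$.

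**Classification:** 91G70, 91G60, 90C15

## 1 Introduction

This paper asks whether trees can be made consistent with the Black–Scholes model when prices are computed with nested risk measures. For risk-neutral prices it is enough to match two moments, and $d+1$ branches per node suffice for $d$ assets (He, 1990). Under risk aversion, no bounded number of branches serves all risk measures. We find the exact order of the remaining error.

Pichler and Schlotter (2020) introduce *divisible* families of coherent risk measures. They show that, for diffusions, the limiting pricing equation depends on the family only through one number, the risk level $s_\rho$, which they interpret as a Sharpe ratio. They also notice a discrepancy in their Section 4.3. The mean semi-deviation of order one has $s_\rho=\beta/\sqrt{2\pi}$, whereas the binomial tree produces the level $\beta/2$. One may hope that a better tree removes this bias.

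We prove that the smallest bias, uniformly over the divisible families with given exponent $1<p<\infty$ and given constant, is of order

$$m^{-1-\frac1d}\quad\text{among all trees},\qquad m^{-\frac12-\frac3{2d}}\quad\text{among trees with i.i.d. increments},$$

where $m\ge d+1$ is the number of branches and $d$ is fixed (Theorem 16). There are no logarithmic gaps. For several assets, an optimal tree therefore cannot have i.i.d. increments, although the Brownian motion it approximates does. Throughout, the given family is applied on the tree without recalibration.

The first lower bound assumes nothing about the tree except its branching number. It follows from an inequality valid for every number of periods: under the Wang transform, each tree overstates the bid price of some geometric basket (Theorem 9).

Stadje (2010) has obtained limits of rescaled risk measures along random walks as solutions of backward stochastic differential equations. Madan et al. (2017) treat spectral risk measures on lattices approximating jump processes. These papers identify limits along given walks and do not optimize over trees. Scenario trees are commonly designed by quantization in the Wasserstein or nested distance, see Pflug and Pichler (2014, 2026). In our problem, estimating by the Wasserstein distance of the increments gives only the order $m^{-1/d}$.

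Our one-period estimates build on geometric discrepancy theory. The exponents in Lemma 7 correspond to those of Alexander (1990) for half-spaces and of Bourgain et al. (1989) for zonoids. The second upper bound relies on the zonoid approximation theorem of Matoušek (1996) and Siegel (2025). Lattices are known to have small discrepancy on average over directions, see Chen and Travaglini (2011) and, for sliced Wasserstein distances, Niles-Weed and Shkrob (2026). We add the price inequality for arbitrary trees, a discretization of the normal law that serves all divisible families without logarithmic loss, and the use of rotation in time, which makes the average over directions govern the error.

## 2 Preliminaries on risk measures and trees

Fix $d\ge1$, $1\le p<\infty$ and $C>0$, and let $q$ be conjugate to $p$. A law invariant, coherent risk measure (Artzner et al., 1999) is a map $\rho\colon L^p(0,1)\to\mathbb R$ that is monotone, translation equivariant, subadditive and positively homogeneous, and that depends only on the law of its argument. It thus applies to any random variable with a finite $p$-th moment.

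We write $N$ for a standard normal variable, $\Phi$ for its distribution function and $W$ for a Brownian motion in $\mathbb R^d$. The quantile function of $Y$ is $F_Y^{-1}$. The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability $d\theta$. Positive constants $c$ and $K$ depend at most on $d$, $p$ and $C$, and may change between occurrences.

### 2.1 Divisible families

**Definition 1** (Divisibility; Pichler and Schlotter, 2020). The class $\mathfrak D=\mathfrak D(p,C)$ consists of the families $\rho=(\rho_h)_{0<h\le1}$ of law invariant, coherent risk measures such that

1. the limit $s_\rho:=\lim_{h\downarrow0}\rho_h(\sqrt h\,N)/h$ exists, and
2. $\rho_h(Y)\le C\sqrt h\,\|Y\|_p$ whenever $\mathbb EY=0$.

**Remark 2** (Two examples). The transform of Wang (2000) at level $s\in(0,1]$ is the spectral risk measure

$$\mathsf W_h(Y):=\mathbb E\Big[F_Y^{-1}(\Phi(N))\,e^{s\sqrt hN-s^2h/2}\Big].$$

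Its risk level is $s$. If $p>1$, then $\|e^{s\sqrt hN-s^2h/2}-1\|_q\le Ks\sqrt h$, so $\mathsf W\in\mathfrak D$ for some $s=s(p,C)>0$.

Next set $\Lambda_Y(\alpha):=\int_{1-\alpha}^1F_Y^{-1}(u)\,du$ and $\beta:=\min(1,C)$. For $\alpha_h\in[0,1]$ with $\alpha_h\to\alpha$, the family

$$\rho_h(Y):=(1-\beta\alpha_h\sqrt h)\,\mathbb EY+\beta\sqrt h\,\Lambda_Y(\alpha_h)\tag{1}$$

mixes the expectation with an Average Value-at-Risk. It belongs to $\mathfrak D$ for every $p\ge1$ and has $s_\rho=\beta\Lambda_N(\alpha)$.

For $\rho\in\mathfrak D$ let $D_h(Y):=(\rho_h(Y)-\mathbb EY)/\sqrt h$. This functional is sublinear, ignores additive constants and satisfies $D_h(Y)\le2C\|Y\|_p$. Hence it is $2C$-Lipschitz on $L^p$. Moreover, $D_h(N)\to s_\rho$.

A finer estimate involves

$$\operatorname{dist}(Y,Y'):=\sup_\sigma\Big|\int_0^1\sigma\cdot\big(F_Y^{-1}-F_{Y'}^{-1}\big)\,du\Big|,$$

where $\sigma$ is nondecreasing with $\|\sigma\|_q\le1$. This distance satisfies the triangle inequality and is at most $\|Y-Y'\|_p$. The next lemma is a form of the representation of Kusuoka (2001).

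**Lemma 3.** *For $\rho\in\mathfrak D$ we have $|D_h(Y)-D_h(Y')|\le2C\operatorname{dist}(Y,Y')$.*

*Proof.* By the Hahn–Banach theorem there is $Z\in L^q$ with $\mathbb E[Z\,\cdot\,]\le D_h$ and equality at $Y$. In particular $\|Z\|_q\le2C$. The rearrangement inequality gives $D_h(Y)\le\int F_Z^{-1}F_Y^{-1}$. A copy of $Y'$ comonotone with $Z$ gives $D_h(Y')\ge\int F_Z^{-1}F_{Y'}^{-1}$. Subtract, and then exchange $Y$ and $Y'$. ∎

### 2.2 Nested risk measures on trees

We normalize the horizon to $1$ and set $h=1/n$. Black–Scholes stock prices at maturity are exponentials of affine functions of $W_1$, so a discounted European payoff has the form $\Psi(W_1)$. By a *payoff* we mean a continuous function $\Psi\colon\mathbb R^d\to\mathbb R$ of at most exponential growth. A tree replaces $W_1$ by a vector $X$.

**Definition 4** (Tree models). An *$n$-period tree with $m$ branches* is a rooted tree with all leaves at depth $n$, at most $m$ successors per node, positive transition probabilities, and a vector $X\in\mathbb R^d$ at each leaf. Let $\mathcal F_k$ be generated by the node at depth $k$. The nested risk of a function $Y$ of the leaf is $\rho^n(Y):=Y_0$, where

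$$Y_n:=Y,\qquad Y_{k-1}:=\rho_h(Y_k\mid\mathcal F_{k-1}),$$

and $\rho_h$ is applied to the conditional law.

A *tree model* consists of one such tree, with terminal vector $X^n$, for each $n$. It is *homogeneous* if each tree is that of a random walk with i.i.d. increments and endpoint $X^n$. The law of the increments may depend on $n$.

### 2.3 The bias of a tree model

The risk-averse Black–Scholes ask and bid prices at level $a\ge0$ are

$$V_a(\Psi):=\sup_{|\mu|\le a}\mathbb E\,\Psi\Big(W_1+\int_0^1\mu_t\,dt\Big),\qquad V_{-a}(\Psi):=-V_a(-\Psi),$$

where $\mu$ is progressively measurable (cf. Chen and Epstein, 2002). The map $a\mapsto V_a(\Psi)$ is nondecreasing on $\mathbb R$. If $f$ is nondecreasing and $\theta\in\mathbb S$, a constant drift is optimal and

$$V_a\big(x\mapsto f(\theta\cdot x)\big)=\mathbb Ef(N+a),\qquad a\in\mathbb R.\tag{2}$$

We use the following standard facts (Fleming and Soner, 2006, Chapter IV, together with the Schauder estimates in Krylov, 1996). For $\Psi\in C_c^\infty$ and $a\in\mathbb R$ we have $V_a(\Psi)=u(0,0)$, where $u$ is the bounded classical solution of

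$$u_t+\tfrac12\Delta u+a|\nabla u|=0,\qquad u(1,\cdot)=\Psi.\tag{3}$$

The derivatives $u_t$, $\nabla u$ and $\nabla^2u$ are bounded and uniformly Hölder continuous, with exponent $1/4$ in $t$ and $1/2$ in $x$. For $d=1$ and $a=\pm s_\rho$, (3) is the pricing equation of Pichler and Schlotter in logarithmic coordinates.

**Definition 5** (Bias). The *bias* of a tree model is the infimum of all $\eta\ge0$ such that

$$V_{s_\rho-\eta}(\Psi)\le\liminf_{n\to\infty}\rho^n\big(\Psi(X^n)\big)\le\limsup_{n\to\infty}\rho^n\big(\Psi(X^n)\big)\le V_{s_\rho+\eta}(\Psi)\tag{4}$$

for all $\rho\in\mathfrak D$ and all payoffs $\Psi$. It is infinite if there is no such $\eta$.

The bias is thus the error in the Sharpe ratio caused by the tree. It also bounds the asymptotic price error for every $1$-Lipschitz payoff, as rescaling the drift shows $|V_a(\Psi)-V_{a'}(\Psi)|\le|a-a'|$.

**Remark 6** (The binomial model). Take the symmetric walk with steps $\pm\sqrt h$, the payoff $\Psi(x)=x$ and $0<\beta\le1$. The mean semi-deviations

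$$\mathbb EY+\beta\sqrt h\,\|(Y-\mathbb EY)_+\|_1\qquad\text{and}\qquad\mathbb EY+\beta\sqrt{h/\pi}\,\|(Y-\mathbb EY)_+\|_2$$

share the risk level $\beta/\sqrt{2\pi}$. Their tree prices are $\beta/2$ and $\beta/\sqrt{2\pi}$. A family alternating between the two is divisible for $p=2$, and its tree prices oscillate. Divisibility alone therefore does not ensure convergence on a tree, which is why (4) involves lower and upper limits.

## 3 Lower bounds for the bias

Brownian increments are normal in every direction. We first quantify how far $m$ branches are from having this property. We then show that the defects at different nodes cannot compensate each other.

### 3.1 Projections of finitely many branches

Let

$$\tau(Y):=\inf\mathbb E\min\big(|Y-N|^2,1\big),$$

where the infimum is over all couplings of $Y$ and $N$. The next proof combines the classical bump function argument for quadrature with the Sobolev estimate for the Radon transform (cf. Park and Slepčev, 2023, for its use in sliced transport).

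**Lemma 7.** *There is $c_d>0$, depending only on $d$, such that every random vector $\xi$ with at most $m$ values satisfies*

$$\int_{\mathbb S}\tau(\theta\cdot\xi)\,d\theta\ge c_d\,m^{-1-\frac1d}.\tag{5}$$

*If $\mathbb E\xi=0$, then also*

$$\max_{\theta\in\mathbb S,\ \alpha\in[0,1]}\big|\Lambda_{\theta\cdot\xi}(\alpha)-\Lambda_N(\alpha)\big|\ge c_d\,m^{-\frac12-\frac3{2d}}.\tag{6}$$

*Proof.* Constants in this proof depend only on $d$. Set $\ell:=\lceil(2m)^{1/d}\rceil$ and divide $[0,1]^d$ into $\ell^d$ equal cubes. At least half of them have no value of $\xi$ in their interior. Let $x_i$ be the lower corners of those cubes. Fix $0\le\phi\in C_c^\infty((0,1)^d)$ with integral $1$ and put $f(x):=\sum_i\phi(\ell(x-x_i))$. Then

$$\mathbb Ef(\xi)=0,\qquad\mathbb Ef(W_1)\ge\tfrac12(2\pi e)^{-d/2}.$$

The Fourier transform satisfies $|\hat f(\omega)|\le|\hat\phi(\omega/\ell)|$. The functions $f(x)$ and $xf(x)$ are supported in the unit cube, and their derivatives of order $k$ are $O(\ell^k)$. Plancherel's identity for even $j$, and then the Cauchy–Schwarz inequality for odd $j$, give

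$$\int|\omega|^j\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\omega\le K\ell^j,\qquad j=0,\dots,d+3.\tag{7}$$

Fourier inversion in polar coordinates reads

$$f(x)=\int_{\mathbb S}g_\theta(\theta\cdot x)\,d\theta,\qquad g_\theta(y):=\kappa_d\int_{\mathbb R}|t|^{d-1}\hat f(t\theta)e^{ity}\,dt,$$

with a constant $\kappa_d$. The functions $g_\theta$ are real and smooth. Consequently

$$c\le\int_{\mathbb S}\big|\mathbb Eg_\theta(\theta\cdot\xi)-\mathbb Eg_\theta(N)\big|\,d\theta.\tag{8}$$

The bound on $|\hat f|$ gives $\|g_\theta\|_\infty\le K\ell^d$. By Plancherel's identity and (7),

$$\int_{\mathbb S}\|g_\theta'\|_2^2\,d\theta\le K\int|\omega|^{d+1}|\hat f|^2\,d\omega\le K\ell^{d+1}.$$

Since $\|g''\|_1^2\le\pi\int(1+y^2)g''(y)^2\,dy$, we obtain in the same way

$$\int_{\mathbb S}\|g_\theta''\|_1^2\,d\theta\le K\int\big(|\omega|^{d+1}+|\omega|^{d+3}\big)\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\omega\le K\ell^{d+3}.$$

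To prove (5), let $g_\theta^*$ be the uncentered Hardy–Littlewood maximal function of $g_\theta'$, so that $\|g^*_\theta\|_2\le K\|g'_\theta\|_2$. For any coupling of $Y=\theta\cdot\xi$ and $N$,

$$|g_\theta(Y)-g_\theta(N)|\le\min(|Y-N|,1)\,g_\theta^*(N)+2\|g_\theta\|_\infty\mathbf 1_{\{|Y-N|>1\}}.$$

As $N$ has a bounded density, the integrand in (8) is at most $K\|g_\theta'\|_2\sqrt{\tau(\theta\cdot\xi)}+K\ell^d\tau(\theta\cdot\xi)$. With $z:=\ell^{d+1}\int\tau(\theta\cdot\xi)\,d\theta$, the Cauchy–Schwarz inequality yields $c\le K(\sqrt z+z)$. Thus $z$ is bounded below, which is (5).

To prove (6), denote its left side by $\delta$. Since $\mathbb E(Y-y)_+=\max_\alpha(\Lambda_Y(\alpha)-\alpha y)$, we have

$$\big|\mathbb E(\theta\cdot\xi-y)_+-\mathbb E(N-y)_+\big|\le\delta\qquad\text{for all }y.$$

The means agree, so Taylor's formula gives

$$\mathbb Eg_\theta(\theta\cdot\xi)-\mathbb Eg_\theta(N)=\int g_\theta''(y)\big(\mathbb E(\theta\cdot\xi-y)_+-\mathbb E(N-y)_+\big)\,dy.$$

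Now (8) shows $c\le K\delta\,\ell^{(d+3)/2}$. ∎

### 3.2 The bid price on an arbitrary tree

For an $n$-period tree define

$$\xi_k:=\frac{\mathbb E[X\mid\mathcal F_k]-\mathbb E[X\mid\mathcal F_{k-1}]}{\sqrt h},\qquad A(\theta):=h\sum_{k=1}^n\mathbb E\,\tau(\theta\cdot\xi_k\mid\mathcal F_{k-1}),$$

where $\tau$ is applied to the conditional law. The function $A$ is continuous and even, with values in $[0,1]$. Given the node at depth $k-1$, the vector $\xi_k$ takes at most $m$ values. Hence (5) implies

$$\int_{\mathbb S}A(\theta)\,d\theta\ge c_d\,m^{-1-1/d}.\tag{9}$$

Consider the geometric basket $e^{s\theta\cdot x}$ and its bid price

$$B(\theta):=-\mathsf W^n\big(-e^{s\theta\cdot X}\big)$$

under the nested Wang transform at level $s$. By (2), the Black–Scholes bid price is $\mathbb Ee^{s(N-s)}=e^{-s^2/2}$. We compare the two prices through a stagewise quantile coupling, a device familiar from the proof of the transportation inequality of Talagrand (1996).

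**Proposition 8** (Price inequality). *For every tree, every $s\in(0,1]$ and every $\theta\in\mathbb S$,*

$$\log B(\theta)\ge-\frac{s^2}2+s\,\theta\cdot\mathbb EX+\frac{s^2}{12}A(\theta).\tag{10}$$

*Proof.* Let $Y_n:=e^{s\theta\cdot X}$ and $Y_{k-1}:=-\mathsf W_h(-Y_k\mid\mathcal F_{k-1})$. At each node of depth $k-1$, order the successors by increasing $Y_k$. Assign to them consecutive intervals of $\mathbb R$ whose normal probabilities equal the transition probabilities.

Let independent standard normal variables $G_1,\dots,G_n$ select the successors, and let $(\mathcal G_k)$ be their filtration. Given $\mathcal G_k$, the remaining path has the conditional law prescribed by the tree. Given $\mathcal G_{k-1}$, the value $Y_k$ is a nondecreasing function of $G_k$. The definition of $\mathsf W_h$ therefore gives

$$Y_{k-1}=\mathbb E\big[Y_k\,e^{-s\sqrt hG_k-s^2h/2}\,\big|\,\mathcal G_{k-1}\big].$$

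The process $M_k:=s\sqrt h\sum_{i\le k}(\theta\cdot\xi_i-G_i)$ is a $(\mathcal G_k)$-martingale, and iterating the last identity yields

$$B(\theta)=e^{s\theta\cdot\mathbb EX-s^2/2}\;\mathbb Ee^{M_n}.$$

Let $\psi(x):=e^x-1-x$. This function is convex and satisfies $\psi(x)\ge e^{-1}\min(x^2,1)$. By the martingale property,

$$\varepsilon:=\mathbb Ee^{M_n}-1=\mathbb E\psi(M_n)=\sum_{k=1}^n\mathbb E\big[e^{M_{k-1}}\psi(M_k-M_{k-1})\big],$$

and

$$P(M_{k-1}<-1)\le e\,\mathbb E\psi(M_{k-1})\le e\,\varepsilon.$$

Put $\zeta_k:=\min(|\theta\cdot\xi_k-G_k|^2,1)$. Then $\psi(M_k-M_{k-1})\ge e^{-1}s^2h\,\zeta_k$, because $s^2h\le1$. Also $h\sum_k\mathbb E\zeta_k\ge A(\theta)$, because conditionally on $\mathcal G_{k-1}$ the pair $(\theta\cdot\xi_k,G_k)$ is one of the couplings in the definition of $\tau$. As $\zeta_k\le1$, it follows that

$$\varepsilon\ge e^{-2}s^2h\sum_{k=1}^n\mathbb E\big[\zeta_k\mathbf 1_{\{M_{k-1}\ge-1\}}\big]\ge e^{-2}s^2\big(A(\theta)-e\,\varepsilon\big).$$

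Since $e^2+e<11$, we get $\varepsilon\ge s^2A(\theta)/11$. Finally, $\log(1+x/11)\ge x/12$ for $x\in[0,1]$. ∎

**Theorem 9** (Lower bound for arbitrary trees). *For every $n$, every $n$-period tree with $m$ branches and every $s\in(0,1]$ there is $\theta\in\mathbb S$ with*

$$B(\theta)\ge e^{-s^2/2}\cdot\exp\Big(\frac{c_d}{12}\,s^2\,m^{-1-\frac1d}\Big).$$

*If $p>1$, every tree model with $m$ branches has bias at least $c\,m^{-1-1/d}$.*

*Proof.* Integrate (10) over $\mathbb S$. The linear term vanishes, and (9) gives the first assertion.

For the second, choose $s$ with $\mathsf W\in\mathfrak D$ and suppose that (4) holds. Write $A_n$ and $B_n$ for the quantities of the $n$-th tree. Applying (4) and (2) to $\Psi(x)=-e^{s\theta\cdot x}$ shows

$$\limsup_n\log B_n(\theta)\le-\frac{s^2}2+s\eta.$$

Adding (10) for $\theta$ and $-\theta$ then gives

$$\eta\ge\frac s{12}\limsup_nA_n(\theta)\qquad\text{for every }\theta\in\mathbb S.\tag{11}$$

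Integrate over $\theta$, apply Fatou's lemma to $1-A_n$, and use (9). ∎

**Remark 10** (Product trees). Suppose the coordinates of $X^n$ come from $d$ independent trees with $\ell$ branches each, so that $m=\ell^d$. The first coordinate of $\xi_k$ then has at most $\ell$ conditional values. For $p>1$, (11) and the one-dimensional case of (5) show that the bias is at least $c\,m^{-2/d}$.

### 3.3 Homogeneous trees

In a homogeneous tree the worst direction is the same in every period. This leads to a larger bias.

**Theorem 11** (Lower bound for homogeneous trees). *For $p\ge1$, every homogeneous tree model with $m$ branches has bias at least $c\,m^{-1/2-3/(2d)}$.*

*Proof.* Suppose that (4) holds, and let $\sqrt h\,\xi^n$ be the centered increment of the $n$-th tree. For the family (1), translation equivariance gives

$$\rho^n(\theta\cdot X^n)=\theta\cdot\mathbb EX^n+\beta\Lambda_{\theta\cdot\xi^n}(\alpha_{1/n}),$$

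while $V_a(x\mapsto\theta\cdot x)=a$. The choice $\alpha_h=0$ shows $\limsup_n|\theta\cdot\mathbb EX^n|\le\eta$.

Put $\delta_n(\theta):=\max_\alpha|\Lambda_{\theta\cdot\xi^n}(\alpha)-\Lambda_N(\alpha)|$ and fix $\theta$. Choose a subsequence along which $\delta_n(\theta)$ tends to its upper limit and maximizers converge to some $\alpha$. Let $\alpha_{1/n}$ be these maximizers along the subsequence, and let $\alpha_h=\alpha$ for all other $h$. Since $\Lambda_N$ is continuous, (4) implies

$$\limsup_n\delta_n(\theta)\le2\eta/\beta.$$

In particular, $\mathbb E|\theta\cdot\xi^n|=2\max_\alpha\Lambda_{\theta\cdot\xi^n}(\alpha)$ is bounded in $n$ for each $\theta$, and hence so is $\mathbb E|\xi^n|$. The latter is a Lipschitz constant for $\delta_n$. By compactness of $\mathbb S$ we obtain $\limsup_n\max_\theta\delta_n(\theta)\le2\eta/\beta$. The assertion follows from (6). ∎

## 4 Construction of optimal trees

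We now match both lower bounds. The constructions work for every $1\le p<\infty$.

### 4.1 The risk-averse limit of periodic trees

If the law of the increments changes periodically, only the average defect over a period matters. The proof is the usual comparison of a monotone scheme with a smooth solution (cf. Barles and Souganidis, 1991; Peng, 2008), applied to blocks of steps.

**Proposition 12.** *Let $\xi_1,\xi_2,\dots$ be independent, centered random vectors whose laws have period $J$, with $\mathbb Ee^{\lambda|\xi_l|}<\infty$ for all $\lambda$. Suppose that*

$$\frac1J\sum_{l=1}^J\operatorname{Cov}\xi_l=I\qquad\text{and}\qquad\frac1J\sum_{l=1}^J\operatorname{dist}(\theta\cdot\xi_l,N)\le\delta\quad\text{for all }\theta\in\mathbb S.$$

*Then $X^n:=\sqrt h\sum_{k\le n}\xi_k$, with the risk measures nested along the increments, satisfies (4) with $\eta=2C\delta$.*

*Proof.* The operators $T_kv(x):=\rho_h(v(x+\sqrt h\,\xi_k))$ are monotone and commute with adding constants. By independence, $\rho^n(\Psi(X^n))=T_1\cdots T_n\Psi(0)$. The $O$- and $o$-terms below are uniform in $(t,x)$.

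First let $\Psi\in C_c^\infty$, and let $u$ solve (3) with $a=s_\rho+2C\delta$. Define

$$r_l:=\tfrac12\operatorname{tr}\big((\operatorname{Cov}\xi_l-I)\nabla^2u\big)+D_h(\nabla u\cdot\xi_l)-a|\nabla u|.$$

These functions of $(t,x)$ are bounded and Hölder continuous with exponents $1/4$ and $1/2$, uniformly in $h$. Taylor's formula gives

$$u(t+h,x+\sqrt h\,\xi_l)=\Big(u+hu_t+\sqrt h\,\nabla u\cdot\xi_l+\tfrac h2\,\xi_l^\top\nabla^2u\,\xi_l\Big)(t,x)+O(h^{5/4})\big(1+|\xi_l|^3\big).$$

Apply $\rho_h=\mathbb E+\sqrt hD_h$, and use (3) and the Lipschitz continuity of $D_h$. Whenever $r$ is a sum of at most $J$ of the functions $r_1,\dots,r_J$, we obtain

$$T_l\big[(u+hr)(t+h,\cdot)\big]=(u+hr+hr_l)(t,\cdot)+O(h^{5/4}).$$

A block of $J$ consecutive operators therefore maps $u(t+Jh,\cdot)$ to $\big(u+h\sum_{l\le J}r_l\big)(t,\cdot)+O(h^{5/4})$. By Lemma 3 and the assumptions,

$$\frac1J\sum_{l=1}^Jr_l\le\big(D_h(N)+2C\delta-a\big)|\nabla u|=o(1).$$

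Each block thus exceeds $u$ by at most $o(h)$, and an incomplete block contributes $O(h)$. Summation gives $\limsup_n\rho^n(\Psi(X^n))\le u(0,0)$. The lower bound follows in the same way with $a=s_\rho-2C\delta$.

For a general payoff, note that for fixed $z\in\mathbb R^d$

$$\rho_h\big(e^{\sqrt hz\cdot\xi_l}\big)\le\mathbb Ee^{\sqrt hz\cdot\xi_l}+2C\sqrt h\,\big\|e^{\sqrt hz\cdot\xi_l}-1\big\|_p=1+O(h).$$

By homogeneity, $\rho^n(e^{z\cdot X^n})$ is bounded in $n$. Since $e^{\lambda|x|}\le\sum_{z\in\{\pm\lambda\}^d}e^{z\cdot x}$, subadditivity shows that $\rho^n(e^{\lambda|X^n|})$ is bounded for each $\lambda>0$.

Choose $\lambda$ with $\Psi(x)=o(e^{\lambda|x|})$. For every $\varepsilon>0$ there is $\tilde\Psi\in C_c^\infty$ with $|\Psi-\tilde\Psi|\le\varepsilon e^{\lambda|x|}$. Replacing $\Psi$ by $\tilde\Psi$ changes every term of (4) by $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 13.** For standard normal increments we may take $\delta=0$. Thus $V_{s_\rho}(\Psi)$ is indeed the limit of the nested risk of $\Psi(W_1)$ on uniform partitions, in every dimension.

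### 4.2 Discretization on a cube

Let $Q:=[-1,1]^d$. For finite measures $\nu$ and $\nu'$ on $Q$, the largest error in call prices in direction $\theta$ is

$$\operatorname{err}(\theta):=\sup_{|y|\le2\sqrt d}\Big|\int(\theta\cdot x-y)_+\,d(\nu'-\nu)(x)\Big|.$$

**Lemma 14.** *Let $\nu$ be a probability measure on $Q$ and $m\ge1$. Each of the following bounds is achieved by some probability measure $\nu'$ on $Q$ with at most $m$ atoms.*

*(i) If $\nu$ has a density $g\in C^\infty(\mathbb R^d)$ supported in $Q$, then $\int_{\mathbb S}\operatorname{err}(\theta)\,d\theta\le K\|g\|_{C^{d+1}}\,m^{-1-1/d}$.*

*(ii) In general, $\max_\theta\operatorname{err}(\theta)\le K\,m^{-1/2-3/(2d)}$.*

*Proof.* It suffices to find a nonnegative measure $\nu'$. Indeed, the strikes $y=-\sqrt d$ and $y=-2\sqrt d$ show that $|\nu'(Q)-1|\le2\operatorname{err}(\theta)$ for every $\theta$. Normalizing $\nu'$, or replacing it by a point mass if it vanishes, therefore increases $\operatorname{err}$ by at most a constant factor.

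For (i), let $\ell$ be the largest integer with $(2\ell-1)^d\le m$, and let $\nu'$ give mass $\ell^{-d}g(x)$ to each $x\in\ell^{-1}\mathbb Z^d$. As $g$ vanishes on the boundary of $Q$, there are at most $m$ atoms. Poisson's summation formula gives

$$\widehat{\nu'}(\omega)-\hat\nu(\omega)=\sum_{k\in\mathbb Z^d\setminus\{0\}}\hat g(\omega-2\pi\ell k),\qquad\text{where }|\hat g(\omega)|\le\frac{K\|g\|_{C^{d+1}}}{(1+|\omega|)^{d+1}}.$$

On $[-3\sqrt d,3\sqrt d]$, the positive part agrees with a fixed continuous, piecewise linear function of compact support. The Fourier transform of that function is bounded by $K/(1+t^2)$. Fourier inversion therefore yields

$$\operatorname{err}(\theta)\le K\int_{\mathbb R}\frac{|\widehat{\nu'}(t\theta)-\hat\nu(t\theta)|}{1+t^2}\,dt.$$

Set $H(\omega):=|\omega|^{1-d}/(1+|\omega|^2)$. Integrating over $\theta$ gives

$$\int_{\mathbb S}\operatorname{err}(\theta)\,d\theta\le K\|g\|_{C^{d+1}}\sum_{k\ne0}\int_{\mathbb R^d}\frac{H(\omega)\,d\omega}{(1+|\omega-2\pi\ell k|)^{d+1}}.$$

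The function $H$ is integrable and at most $|\omega|^{-d-1}$. Splitting the last integral at $|\omega|=\pi\ell|k|$ shows that it is at most $K(\ell|k|)^{-d-1}$. The sum over $k$ is at most $K\ell^{-d-1}$, which proves (i).

Assertion (ii) is derived in Appendix A. ∎

### 4.3 Discretization of the normal distribution

Truncating a single grid would cost a logarithmic factor. We let the grid become coarser in the tails instead. This is possible because $p<\infty$ limits the weight that a divisible family can place there.

**Proposition 15.** *Let $\|\cdot\|_*$ be either the norm of $L^1(\mathbb S)$, with $\gamma=1+\frac1d$, or the supremum norm on $\mathbb S$, with $\gamma=\frac12+\frac3{2d}$. For every $m\ge d+1$ there is a random vector $\xi$ with at most $m$ values, mean $0$ and covariance $I$ such that*

$$\big\|\theta\mapsto\operatorname{dist}(\theta\cdot\xi,N)\big\|_*\le Km^{-\gamma}.$$

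*Proof.* *Step 1: local discretization.* Fix a smooth $\chi\ge0$ supported in $Q$ with $\sum_{j\in\mathbb Z^d}\chi(x-j)=1$. It decomposes the law of $W_1$ as $\sum_jw_j\nu_j$, where $\nu_j$ is a probability measure on $j+Q$ and

$$w_j=\mathbb E\chi(W_1-j)\le Ke^{-|j|^2/2+K|j|}.$$

Shifted to $Q$, the measure $\nu_j$ has a density proportional to $\chi(x)e^{-|x|^2/2-j\cdot x}$. The $C^{d+1}$-norm of this density is at most $Ke^{K|j|}$.

Set $m_j:=\lfloor c_0m(1+|j|)^{-d-1}\rfloor$, with $c_0=c_0(d)$ so small that $\sum_jm_j\le m/2$. If $m_j\ge1$, let $\nu_j'$ be the approximation of $\nu_j$ on $j+Q$ with at most $m_j$ atoms from the appropriate part of Lemma 14. Otherwise let $\nu_j':=\nu_j$. The errors, computed after shifting to $Q$, satisfy

$$\|\operatorname{err}_j\|_*\le Ke^{K|j|}m^{-\gamma}.$$

Let $\xi'$ have the law $\sum_jw_j\nu_j'$. By drawing the index $j$ first, we can couple it to $W_1$ with $|\xi'-W_1|\le2\sqrt d$.

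*Step 2: convex test functions.* Let $f$ be convex, with one-sided derivatives satisfying

$$|f'(y)|\le Ke^{y^2/(2q)+K|y|}.\tag{12}$$

On the interval $\theta\cdot j+[-\sqrt d,\sqrt d]$, the function $f$ is a constant plus a signed mixture of call payoffs with strikes in this interval. The total weight of the mixture is at most three times the supremum of $|f'|$ there. Since $1-1/q=1/p$, we obtain

$$\big|\mathbb Ef(\theta\cdot\xi')-\mathbb Ef(N)\big|\le R(\theta):=K\sum_je^{-|j|^2/(2p)+K|j|}\operatorname{err}_j(\theta),\qquad\|R\|_*\le Km^{-\gamma}.\tag{13}$$

*Step 3: the distance.* Let $\sigma$ be nondecreasing with $\|\sigma\|_q\le1$. Monotonicity implies $|\sigma(u)|\le\min(u,1-u)^{-1/q}$. Let $(Y,Y')$ be the pair $(N,\theta\cdot\xi')$ in either order. By the coupling from Step 1,

$$\min\big(F_Y(y),1-F_Y(y)\big)\ge\Phi(-|y|-2\sqrt d).$$

The convex function $f(y):=\int_0^y\sigma(F_Y(t))\,dt$ therefore satisfies (12), with constants independent of $\sigma$, $\theta$ and $m$. The number $\sigma(u)$ is a subgradient of $f$ at $F_Y^{-1}(u)$. Hence

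$$\int_0^1\sigma\cdot\big(F_{Y'}^{-1}-F_Y^{-1}\big)\,du\le\mathbb Ef(Y')-\mathbb Ef(Y)\le R(\theta).$$

The two orders together give $\operatorname{dist}(\theta\cdot\xi',N)\le R(\theta)$.

*Step 4: finite support and moments.* Apply (13) to $f(y)=y$ and $f(y)=y^2$. All norms on the linear forms, and on the quadratic forms, are equivalent. So the mean and the covariance of $\xi'$ are within $Km^{-\gamma}$ of $0$ and $I$.

Let $\xi''$ equal $0$ when the drawn index has $m_j=0$, and $\xi'$ otherwise. It takes at most $1+m/2\le m$ values. The affected indices satisfy $1+|j|>(c_0m)^{1/(d+1)}$, so the decay of $w_j$ gives

$$\|\xi''-\xi'\|_{\max(p,2)}\le Km^{-\gamma}.$$

For $m\ge m_0(d,p)$ we may thus set $\xi:=(\operatorname{Cov}\xi'')^{-1/2}(\xi''-\mathbb E\xi'')$, and then $\|\xi-\xi'\|_p\le Km^{-\gamma}$. The triangle inequality and Step 3 give the assertion. For $d+1\le m<m_0$, take $\xi$ uniform on the vertices of a centered regular simplex with covariance $I$ and enlarge $K$. ∎

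### 4.4 Rotating the branches

The vector obtained from grids is accurate on average over directions. Rotating it over time makes every direction experience this average.

**Theorem 16** (Optimal accuracy). *Let $1<p<\infty$. There are $c,K>0$, depending only on $d$, $p$ and $C$, such that the following holds for all $m\ge d+1$.*

*(i) The infimum $\eta_m$ of the bias over all tree models with $m$ branches satisfies*

$$c\,m^{-1-\frac1d}\le\eta_m\le K\,m^{-1-\frac1d}.$$

*(ii) The infimum $\eta_m^{\mathrm{hom}}$ over the homogeneous models satisfies*

$$c\,m^{-\frac12-\frac3{2d}}\le\eta_m^{\mathrm{hom}}\le K\,m^{-\frac12-\frac3{2d}}.$$

*Both upper bounds are achieved by recombining models with independent increments which, for fixed $m$, have $O(k^d)$ states at stage $k$. Assertion (ii) and the upper bound in (i) also hold for $p=1$.*

*Proof.* The lower bounds are Theorems 9 and 11. The upper bound in (ii) follows from Proposition 15 for the supremum norm and Proposition 12 with $J=1$.

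For (i), take $\xi$ from Proposition 15 for the $L^1$-norm. Let $U_1,U_2,\dots$ be independent, Haar distributed orthogonal matrices. For a fixed realization of these matrices consider the functions

$$\theta\mapsto\frac1J\sum_{l=1}^J\operatorname{dist}\big((U_l^\top\theta)\cdot\xi,N\big).$$

They share the Lipschitz constant $\|\xi\|_p$. By the law of large numbers they converge almost surely to $\int_{\mathbb S}\operatorname{dist}(\theta\cdot\xi,N)\,d\theta$ on a countable dense set, and hence uniformly. We can therefore fix $J$ and deterministic matrices $U_1,\dots,U_J$ for which the function is at most $2Km^{-1-1/d}$ everywhere. Proposition 12, applied to the laws of $U_1\xi,\dots,U_J\xi$, gives the upper bound.

To make either model recombine, round its $J$ increment vectors to $\varepsilon\mathbb Z^d$ and center them. Then multiply all of them by the inverse square root of their average covariance. These changes tend to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$, Proposition 12 thus still applies, with at most twice the previous bound. The sum of the first $k$ vectors now lies in a translate of a fixed lattice and in a ball of radius $O(k)$, so it takes $O(k^d)$ values. ∎

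## 5 Summary

The discrepancy between the binomial and the continuous risk level is an instance of a general obstruction. Under the Wang transform, every tree with $m$ branches overstates the bid price of some geometric basket, however many periods it has. For $1<p<\infty$ and a fixed number $d$ of assets, a bias $\eta$ uniformly over $\mathfrak D(p,C)$ requires order $\eta^{-d/(d+1)}$ branches, and rotating trees achieve this. Trees with i.i.d. increments need order $\eta^{-2d/(d+3)}$ branches, and product trees at least order $\eta^{-d/2}$.

We have not determined the order among arbitrary trees for $p=1$, nor the dependence of the constants on $d$. The lower bounds do not concern schemes that replace the given risk measure by a different one on the tree.

## Appendix A. Uniform discretization on a cube

We derive Lemma 14(ii) from the following result.

**Theorem 17** (Siegel, 2025, Theorem 1). *For every probability measure $\mu$ on the unit sphere of $\mathbb R^{d+1}$ and every $m\ge1$ there is a probability measure $\mu'$ on that sphere with at most $m$ atoms such that*

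$$\sup_{|z|=1}\Big|\int|z\cdot y|\,d(\mu'-\mu)(y)\Big|\le K\,m^{-\frac12-\frac3{2d}},$$

*where $K$ depends only on $d$.*

*Proof of Lemma 14(ii).* Put $\varepsilon:=m^{-1/2-3/(2d)}$. The image of $|(1,x)|\,\nu(dx)$ under $x\mapsto(1,x)/|(1,x)|$ is a measure on the sphere of mass at most $\sqrt{d+1}$. Theorem 17 therefore provides $(w_i,v_i)\in\mathbb R\times\mathbb R^d$, $i\le m$, with

$$\Big|\sum_i|aw_i+b\cdot v_i|-\int|a+b\cdot x|\,d\nu\Big|\le K\varepsilon\,|(a,b)|\qquad\text{for all }(a,b)\in\mathbb R\times\mathbb R^d.\tag{14}$$

Changing the signs of some pairs, we may assume $w_i\ge0$.

It remains to place the atoms in $Q$. For $w\ge0$ we have $|w+v|+|w-v|-2w=2(|v|-w)_+$. Let $e_j$ be the $j$-th unit vector and use (14) for $(1,e_j)$, $(1,-e_j)$ and $(1,0)$. Since $\nu$ is carried by $Q$, this gives

$$\sum_i(|v_{ij}|-w_i)_+\le K\varepsilon.$$

Hence (14) persists, with a larger constant, after each $v_{ij}$ is projected onto $[-w_i,w_i]$.

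Let $\nu'$ give mass $w_i$ to the point $v_i/w_i\in Q$ for each $i$ with $w_i>0$. Then (14) says that $\nu'$ and $\nu$ integrate $|a+b\cdot x|$ equally, up to $K\varepsilon|(a,b)|$. The functions $1$ and $1+x_j$ are nonnegative on $Q$, so the same holds for $a+b\cdot x$ itself. The identity $t_+=(t+|t|)/2$ now yields $\max_\theta\operatorname{err}(\theta)\le K\varepsilon$. Normalizing $\nu'$ as in the proof of Lemma 14 completes the argument. ∎
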